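# THE CONVERGENCE RADIUS OF A NON-CONVEX APPROACH: WHEN LOW-RANK RECOVERY DIFFERS FROM SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized gradient method with a weakly convex penalty recovers a sparse vector if the null space constant is below one and the initialization is close enough. The same penalty can act on singular values. We ask whether the admissible initial distance is then the same, in the worst case over operators whose null space constant of order $K$ is at most $\gamma<1$. If the slope of the penalty is convex and eventually drops below $\gamma$ times its initial value, the two radii agree within a factor $1+\gamma/K$, and exactly when $K/\gamma$ is an integer. In general they differ. As $\gamma\to1$, the matrix radius is determined by the steepest secant of the slope from the origin. The vector radius is determined by the curvature at the origin, when that curvature exists. For SCAD with $\gamma$ near one, we compute the matrix radius exactly. For fixed $K$ it tends to zero as $\gamma\to1$, while the vector radius stays bounded below.

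***Index Terms***— Low-rank recovery, sparse recovery, weak convexity, null space constant, convergence radius.

## 1. INTRODUCTION

Sparse vectors and low-rank matrices are recovered by nearly identical methods. In both problems the data are

$$\mathbf y=\mathcal A(\mathbf X^*)+\mathbf e, \tag{1}$$

where $\mathcal A$ is linear, $\mathbf e$ is noise, and $\mathbf X^*$ is a $K$-sparse vector in $\mathbb R^N$ or an $N\times N$ matrix of rank at most $K$. An estimate is sought by minimizing

$$J(\mathbf X)+\lambda\|\mathcal A(\mathbf X)-\mathbf y\|^2, \tag{2}$$

where $J$ sums a scalar penalty $F$ over the entries or the singular values.

For vectors, Chen and Gu [1, 2] proved that the generalized gradient method succeeds from an initial distance $M_0$ if

$$\frac{-\rho}{\alpha}\le\frac1{M_0}\,\frac{1-\gamma}{5+3\gamma}. \tag{3}$$

Here $-\rho/\alpha$ is the non-convexity of $F$ and $\gamma<1$ is the null space constant. They gave a guarantee of the same type for matrices in [3]. For global minimizers of concave penalties, the null space conditions of the two problems match exactly [4–6]. This suggests that the method should also tolerate the same initial error in both. We are not aware of any work that examines this.

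We show that the answer depends on the shape of $F$. A new singular value inequality gives a low-rank guarantee, for every penalty in the class of [1], whose radius exceeds that of (3) by a factor of more than $5\sqrt K$. For convex slopes that drop below $\gamma\alpha$, this radius is optimal for both problems up to rounding. For SCAD and the arctangent penalty, however, the ratio of the vector radius to the matrix radius diverges as $\gamma\to1$. The cause is a local minimum obtained by rotating the singular vectors of $\mathbf X^*$.

## 2. PRELIMINARY

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, with $\sigma_i=0$ for $i>N$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The largest and the smallest nonzero singular values of $\mathcal A$ are $\|\mathcal A\|$ and $\sigma_{\min}(\mathcal A)$. Vectors are identified with diagonal matrices. In the vector problem, $\mathcal A$ acts only on these, and all generalized gradients are diagonal.

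### 2.1. Null Space Constant

**Definition 1.** *The null space constant $\gamma(\mathcal A,K)$ is the least number such that every $\mathbf Z$ in the null space $\mathcal N(\mathcal A)$ satisfies*

$$\sum_{i\le K}\sigma_i(\mathbf Z)\le\gamma(\mathcal A,K)\sum_{i>K}\sigma_i(\mathbf Z). \tag{4}$$

For vectors, this equals the constant used in [1] for every penalty below [2, Theorem 2].

### 2.2. Weak Convexity

**Definition 2** ([1]). *A weakly convex sparseness measure is a nonzero even function $F$ with $F(0)=0$ such that $F$ is non-decreasing on $[0,\infty)$, $F(t)/t$ is non-increasing on $(0,\infty)$, and $F(t)-\rho t^2$ is convex on $[0,\infty)$ for some $\rho\le0$, taken as large as possible.*

Throughout, $F$ is such a measure and is not a multiple of $|t|$. The limit $\alpha=\lim_{t\downarrow0}F(t)/t$ is finite and positive [2], and we normalize $\alpha=1$.

Let $\partial F(t)$ be $2\rho t$ plus the subdifferential of $F(t)-\rho t^2$, so that $\partial F(0)=[-1,1]$. The *slope* $f(t)$ denotes an element of $\partial F(t)$. A bound on $f$ over an interval refers to all such elements. Definition 2 implies

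$$\max\{0,\,1+2\rho t\}\le f(t)\le1,\qquad t>0. \tag{5}$$

Put $J(\mathbf X)=\sum_iF(\sigma_i(\mathbf X))$. The set $\partial J(\mathbf X)$ consists of the matrices $\mathbf W=\mathbf P\operatorname{diag}(w_i)\mathbf Q^{\rm T}$, where $\mathbf X=\mathbf P\operatorname{diag}(h_i)\mathbf Q^{\rm T}$ is a singular value decomposition and $w_i\in\partial F(h_i)$. By [7], $J-\rho\|\cdot\|^2$ is convex with subdifferential $\partial J(\mathbf X)-2\rho\mathbf X$. Hence

$$J(\mathbf X')\ge J(\mathbf X)+\langle\mathbf W,\mathbf X'-\mathbf X\rangle+\rho\|\mathbf X'-\mathbf X\|^2. \tag{6}$$

**Proposition 1** (Yue and So [5]). *If $g:[0,\infty)\to[0,\infty)$ is concave and $g(0)=0$, then for all matrices $\mathbf X,\mathbf Y$ of equal size,*

$$\sum_i|g(\sigma_i(\mathbf X))-g(\sigma_i(\mathbf Y))|\le\sum_ig(\sigma_i(\mathbf X-\mathbf Y)). \tag{7}$$

The case $g(t)=t$ is Mirsky's inequality.

## 3. MAIN CONTRIBUTION

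We first prove a convergence guarantee for matrices. We then construct local minima that limit any such guarantee, and compare the two problems.

### 3.1. Convergence Radius

The method of [1] is

$$\mathbf X(n+1)=\mathbf X(n)-\kappa\big[\mathbf W(n)+2\lambda\mathcal A^{\rm T}(\mathcal A(\mathbf X(n))-\mathbf y)\big], \tag{8}$$

with $\mathbf W(n)\in\partial J(\mathbf X(n))$. We always take $0<\kappa\le1/(4\lambda\|\mathcal A\|^2)$. All results hold for every choice of $\mathbf W(n)$, including the convention $f(0)=0$ of [1].

**Definition 3.** *The method recovers $\mathbf X^*$ from $\mathbf X(0)$ if, for $\mathbf e=\mathbf 0$, the error $\limsup_n\|\mathbf X(n)-\mathbf X^*\|$ tends to zero as $\lambda\to\infty$, uniformly over $\kappa$ and the choices of $\mathbf W(n)$.*

*Given $F$, $K\ge1$ and $\gamma\in(0,1)$, the matrix radius $R_{\rm m}$ is the supremum of the $M_0$ such that recovery holds in every dimension whenever $\gamma(\mathcal A,K)\le\gamma$, $\operatorname{rank}\mathbf X^*\le K$ and $\|\mathbf X(0)-\mathbf X^*\|\le M_0$. The vector radius $R_{\rm v}$ is defined likewise.*

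Write $\nu=1/\gamma-1$. Two measures of non-convexity will appear:

$$\chi=\sup_{t>0}\frac{1-f(t)}t,\qquad\chi_0=\lim_{t\downarrow0}\frac{1-f(t)}t. \tag{9}$$

By (5), $0<\chi\le-2\rho$. When the limit $\chi_0$ exists, it is at most $\chi$.

### 3.2. Convergence Analysis for Matrices

For vectors, the error coincides with the iterate outside the support of the signal. Matrices have no such splitting, and the following lemma replaces it.

**Lemma 1.** *Suppose $f(t)\ge\ell(t):=\beta-\mu t$ for all $t>0$, where $0<\beta\le1$ and $\mu>0$. Put $\phi(s)=\min\{s,\beta/\mu\}\,\ell(s)$. Let $\operatorname{rank}\mathbf X^*\le K$, $\mathbf U=\mathbf X-\mathbf X^*$ and $\mathbf W\in\partial J(\mathbf X)$. If at most $k$ indices have both $h_i>0$ and $w_i<1$, then*

$$\langle\mathbf U,\mathbf W\rangle\ge\Theta_k(\mathbf U):=\sum_{i=K+1}^{K+k}\phi(\sigma_i(\mathbf U))+\sum_{i>K+k}\sigma_i(\mathbf U)-\sum_{i\le K}\sigma_i(\mathbf U). \tag{10}$$

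*Moreover, $\phi(s)\ge s\ell(s)$, and $\Theta_k$ is 1-Lipschitz in the nuclear norm.*

*Proof.* See Section 4.1. □

The next lemma converts such a bound into convergence. It follows the distance argument of [1, 8].

**Lemma 2.** *Let $\mathbf y=\mathcal A(\bar{\mathbf X})+\mathbf e$, $0<C_1\le1$ and $C_2>0$. Suppose that*

$$\langle\mathbf U,\mathbf W\rangle\ge C_1\|\mathbf U\|-C_2\|\mathcal A(\mathbf U)\| \tag{11}$$

*whenever $\|\mathbf U\|\le M_0$ and $\mathbf W\in\partial J(\bar{\mathbf X}+\mathbf U)$. If $\|\mathbf X(0)-\bar{\mathbf X}\|\le M_0$ and*

$$\delta:=\frac2{C_1}\Big(\frac{C_2^2}{4\lambda}+\lambda\|\mathbf e\|^2+N\kappa\Big)\le M_0, \tag{12}$$

*then $\|\mathbf X(n)-\bar{\mathbf X}\|\le\delta$ for all $n\ge2M_0/(\kappa C_1)$.*

*Proof.* See Section 4.2. □

**Theorem 1.** *(Low-rank guarantee) Let $\gamma(\mathcal A,K)\le\gamma$ with $\gamma\in(0,1)$, and let $\operatorname{rank}\mathbf X^*\le K$. Suppose that, for some $\mu,\tau>0$,*

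$$f(t)\ge\gamma+\mu(\tau-t) \tag{13}$$

*for all $t>0$. If $M_0<\tau\sqrt{K+K/\gamma}$, then (11) holds at $\bar{\mathbf X}=\mathbf X^*$ with*

$$C_1=\frac\mu{1+\gamma}\Big(\tau-\frac{M_0}{\sqrt{K+K/\gamma}}\Big),\qquad C_2=\frac{C_1+\sqrt N}{\sigma_{\min}(\mathcal A)}.$$

*In particular, $R_{\rm m}\ge\tau\sqrt{K+K/\gamma}$.*

*Proof.* See Section 4.3. □

With noise, the choice $\lambda=C_2/(2\|\mathbf e\|)$ gives a final error of at most $2(C_2\|\mathbf e\|+N\kappa)/C_1$, provided this number is at most $M_0$. Condition (13) always holds with $\mu=\chi$ and $\tau=(1-\gamma)/\chi$. Therefore

$$R_{\rm m}\ge\frac{1-\gamma}{\chi}\sqrt{K+K/\gamma}. \tag{14}$$

Since $\chi\le-2\rho$ and $(5+3\gamma)^2(1+1/\gamma)>100$, this is more than $5\sqrt K$ times the distance allowed by (3).

### 3.3. Comparison of the Two Radii

Theorem 1 uses (13) on the whole half-line. For vectors, a neighborhood of the origin is enough.

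**Lemma 3.** *If (13) holds on $(0,t_1]$ for some $\mu,\tau>0$, then*

$$R_{\rm v}\ge\min\big\{\tau\sqrt{K+K/\gamma},\ t_1\sqrt K/2\big\}.$$

*Proof.* See Section 4.3. □

**Lemma 4.** *Let $\omega=\gamma\lceil K/\gamma\rceil/K$, so that $1\le\omega<1+\gamma/K$.*

*1) If $f(t)<\gamma$ for some $t>0$, then both radii are at most $\omega t\sqrt{K+K/\gamma}$.*

*2) If $1-f(h)>\nu$ for some $h>0$, then*

$$R_{\rm m}\le\sqrt{2K}\,\frac{\nu h}{1-f(h)},\qquad R_{\rm v}\le\sqrt{2K}\,h. \tag{15}$$

*Each bound comes from strict local minimizers of $J$ on $\{\mathbf X:\mathcal A(\mathbf X)=\mathcal A(\mathbf X^*)\}$ that attract the method.*

*Proof.* See Section 4.4. □

The first bound in (15) shows that a loss of slope at a large argument $h$ creates a false minimum at a distance of order $1-\gamma$. The following theorems are proved in Section 4.5.

**Theorem 2.** *(Convex slopes) Suppose $F$ has a convex derivative $f$ on $(0,\infty)$ and $\lim_{t\to\infty}f(t)<\gamma$. Let $f(t_\gamma)=\gamma$. Then both radii lie between $t_\gamma\sqrt{K+K/\gamma}$ and $\omega$ times this value. If $K/\gamma$ is an integer,*

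$$R_{\rm m}=R_{\rm v}=t_\gamma\sqrt{K+K/\gamma}.$$

**Theorem 3.** *(General penalties) For every $F$, as $\gamma\to1$ and uniformly in $K$,*

$$\frac{R_{\rm m}}{(1-\gamma)\sqrt{2K}}\to\frac1\chi .$$

*If $\chi_0$ exists, then in the same sense, with $1/0=\infty$,*

$$\frac{R_{\rm v}}{(1-\gamma)\sqrt{2K}}\to\frac1{\chi_0}.$$

*In that case, $R_{\rm v}/R_{\rm m}\to1$ if and only if $f(t)\ge1-\chi_0t$ for all $t>0$.*

**Theorem 4.** *(Initially linear penalties) Suppose $F(t)=t$ on $[0,t_0]$ for some $t_0>0$. Then $R_{\rm v}\ge t_0\sqrt K/2$ for every $\gamma\in(0,1)$. If $\nu\le\chi t_0/2$, then*

$$R_{\rm m}=\frac{1-\gamma}{\gamma\chi}\sqrt{2K}.$$

### 3.4. Discussion

The closest guarantees are [1–3] and their extension to impulsive noise [9]. Davis et al. [8] treat general sharp weakly convex functions, and obtain a radius proportional to the sharpness constant divided by the weak convexity modulus. Condition (4) alone cannot guarantee sharpness above $\nu$, as a null vector with one large and many tiny entries shows. That route therefore gives no factor $\sqrt K$. The analyses of stationary points in [10, 11] assume restricted strong convexity or restricted isometry, neither of which is needed here.

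The transfer results [4–6] deduce matrix recovery from vector recovery by all the restrictions $\mathbf x\mapsto\mathcal A(\mathbf P\operatorname{diag}(\mathbf x)\mathbf Q^{\rm T})$, with $\mathbf P,\mathbf Q$ orthogonal. Theorem 4 shows that this principle fails for convergence radii. Every restriction inherits (4), and so tolerates any initial error below $t_0\sqrt K/2$. The operator itself can nevertheless have an attracting false minimum arbitrarily near the signal when $\gamma$ is close to one.

These are worst-case statements. The lower bounds cover the zero initialization, with $M_0=\|\mathbf X^*\|$. The upper bounds use specially constructed operators and initializations. At fixed $\gamma$, the radii of penalties outside Theorems 2 and 4 are only bounded here.

## 4. PROOF

### 4.1. Proof of Lemma 1

*Proof.* Since $\ell<0$ beyond $\beta/\mu$, we have $\phi(s)\ge s\ell(s)$. Also $|\phi'|\le\beta\le1$, so Mirsky's inequality gives the Lipschitz claim.

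*Step 1: a model inequality.* Let $\mathbf H\succeq0$, $\operatorname{rank}\mathbf L\le K$, $\mathbf U=\mathbf H-\mathbf L$ and $s_i=\sigma_i(\mathbf U)$. With $\mathbf B=(\mathbf I-\mathbf H)_+$, we claim that

$$\langle\mathbf U,\mathbf B\rangle\ge\sum_{i>K}\min\{s_i,1\}(1-s_i)-\sum_{i\le K}s_i. \tag{16}$$

Let $F_0(s)=\frac12(1-(1-s)_+^2)$ and $J_0=\sum_iF_0(\sigma_i(\cdot))$. Write $\mathbf L=\mathbf O|\mathbf L|$ in polar form and put $\mathbf D=(\mathbf I-|\mathbf L|)_+$. Since $|\mathbf L|\mathbf D\succeq0$,

$$\langle\mathbf D,\mathbf L\rangle=\operatorname{tr}(\mathbf O|\mathbf L|\mathbf D)\le\langle\mathbf D,|\mathbf L|\rangle.$$

Together with $\mathbf I-\mathbf H\preceq\mathbf B$, this gives

$$\|\mathbf D\|^2=\langle\mathbf D,\mathbf I-|\mathbf L|\rangle\le\langle\mathbf D,\mathbf I-\mathbf L\rangle\le\langle\mathbf D,\mathbf B\rangle+\langle\mathbf D,\mathbf U\rangle.$$

Consequently,

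$$\begin{aligned}J_0(\mathbf H)-J_0(\mathbf L)&=\tfrac12\|\mathbf D\|^2-\tfrac12\|\mathbf B\|^2\\&=\|\mathbf D\|^2-\langle\mathbf D,\mathbf B\rangle-\tfrac12\|\mathbf D-\mathbf B\|^2\\&\le\langle\mathbf B,\mathbf U\rangle+\langle\mathbf D-\mathbf B,\mathbf U\rangle-\tfrac12\|\mathbf D-\mathbf B\|^2.\end{aligned}$$

Both $\mathbf B$ and $\mathbf D$ lie between $\mathbf 0$ and $\mathbf I$, so $\sigma_1(\mathbf D-\mathbf B)\le1$. By von Neumann's trace inequality, the last two terms total at most

$$\sum_i\max_{0\le x\le1}(xs_i-x^2/2)=\sum_i(s_i-F_0(s_i)).$$

On the other hand, applying (7) to $\mathbf U$ and $-\mathbf L$, as in [5], gives

$$J_0(\mathbf H)-J_0(\mathbf L)\ge\sum_{i>K}F_0(s_i)-\sum_{i\le K}F_0(s_i).$$

Since $2F_0(s)-s=\min\{s,1\}(1-s)$, these estimates prove (16).

*Step 2: reduction to the model.* After orthogonal transformations, $\mathbf X=\mathbf H=\operatorname{diag}(h_i)$, $\mathbf W=\operatorname{diag}(w_i)$ and $\mathbf X^*=\mathbf L$.

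The left side of (10) is linear in the $w_i$. We may thus assume $w_i\in\{\ell(h_i)_+,1\}$ at the at most $k$ exceptional indices, and $w_i=\pm1$ where $h_i=0$. If $h_i=0$ and $w_i=-1$, change the sign of row $i$ in all the matrices. This preserves $\mathbf H$ and both sides of (10), and makes $w_i=1$.

Let $\boldsymbol\Pi$ project onto the coordinates with $w_i=1$. Put $\mathbf H'=\mathbf H-\boldsymbol\Pi\mathbf H$ and $\mathbf U'=\mathbf H'-\mathbf L$. Then

$$\langle\mathbf U,\mathbf W\rangle=\langle\mathbf U',\mathbf W\rangle+\operatorname{tr}(\boldsymbol\Pi\mathbf H),\qquad\Theta_k(\mathbf U)\le\Theta_k(\mathbf U')+\operatorname{tr}(\boldsymbol\Pi\mathbf H).$$

It therefore suffices to prove (10) for $\mathbf U'$. Let $s_i'=\sigma_i(\mathbf U')$, and write

$$\mathbf W=\beta\mathbf B+(1-\beta)\boldsymbol\Pi,\qquad\mathbf B=(\mathbf I-\mu\mathbf H'/\beta)_+.$$

Applying (16) to $\mu\mathbf H'/\beta$ and $\mu\mathbf L/\beta$ gives

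$$\beta\langle\mathbf U',\mathbf B\rangle\ge\sum_{i>K}\phi(s_i')-\beta\sum_{i\le K}s_i'.$$

The compression $\boldsymbol\Pi\mathbf U'\boldsymbol\Pi=-\boldsymbol\Pi\mathbf L\boldsymbol\Pi$ has rank at most $K$, so $\langle\mathbf U',\boldsymbol\Pi\rangle\ge-\sum_{i\le K}s_i'$. Hence

$$\langle\mathbf U',\mathbf W\rangle\ge\sum_{i>K}\phi(s_i')-\sum_{i\le K}s_i'.$$

The right side equals $\Theta_k(\mathbf U')$, because $\operatorname{rank}\mathbf U'\le K+k$. □

### 4.2. Proof of Lemma 2

*Proof.* Let $\mathbf U$ and $\mathbf U^+$ be consecutive values of $\mathbf X(n)-\bar{\mathbf X}$, with $s=\|\mathbf U\|\le M_0$. Put $\mathbf r=\mathcal A(\mathbf U)-\mathbf e$. From $\|\mathbf W\|^2\le N$ and the bound on $\kappa$,

$$\|\mathbf U^+\|^2\le s^2-2\kappa\langle\mathbf U,\mathbf W\rangle-4\kappa\lambda\langle\mathcal A(\mathbf U),\mathbf r\rangle+2\kappa^2N+2\kappa\lambda\|\mathbf r\|^2.$$

Substitute $2\langle\mathcal A(\mathbf U),\mathbf r\rangle=\|\mathcal A(\mathbf U)\|^2+\|\mathbf r\|^2-\|\mathbf e\|^2$. Then (11) and $C_2x-\lambda x^2\le C_2^2/(4\lambda)$ give

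$$\|\mathbf U^+\|^2\le q(s):=s^2-\kappa C_1(2s-\delta).$$

Note that $\delta\ge2\kappa C_1$. If $s\le\delta$, convexity gives $q(s)\le\max\{q(0),q(\delta)\}\le\delta^2$. If $s>\delta$, then $q(s)\le(s-\kappa C_1/2)^2$. The distance thus falls by at least $\kappa C_1/2$ per step until it is at most $\delta$, and it stays there. □

### 4.3. Proof of Theorem 1 and Lemma 3

Let $\mathbf Z$ be the orthogonal projection of $\mathbf U$ onto $\mathcal N(\mathcal A)$. Then $\|\mathbf Z\|\le\|\mathbf U\|$ and $\|\mathbf U-\mathbf Z\|\le\|\mathcal A(\mathbf U)\|/\sigma_{\min}(\mathcal A)$. For any $c>0$ and any $\Theta$ that is 1-Lipschitz in the nuclear norm, it follows that

$$\Theta(\mathbf Z)\ge c\|\mathbf Z\|\ \Longrightarrow\ \Theta(\mathbf U)\ge c\|\mathbf U\|-\frac{c+\sqrt N}{\sigma_{\min}(\mathcal A)}\|\mathcal A(\mathbf U)\|. \tag{17}$$

*Proof of Theorem 1.* Letting $t\downarrow0$ in (13) shows that $\beta:=\gamma+\mu\tau\le1$. Thus Lemma 1 applies with $k=N$.

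Take a nonzero $\mathbf Z\in\mathcal N(\mathcal A)$ with $\|\mathbf Z\|\le M_0$ and singular values $s_i$. Put

$$T=\sum_{i>K}s_i,\qquad\bar s=\frac1T\sum_{i>K}s_i^2\le s_K.$$

By (4), $T\ge Ks_K/\gamma$ and $T\ge\|\mathbf Z\|/(1+\gamma)$. The first bound yields

$$M_0^2\ge Ks_K^2+\bar sT\ge(K+K/\gamma)\bar s^2.$$

Using (4) again,

$$\Theta_N(\mathbf Z)\ge\sum_{i>K}s_i\ell(s_i)-\gamma T=\mu(\tau-\bar s)T\ge C_1\|\mathbf Z\|. \tag{18}$$

Now (10) and (17) give (11). When $\mathbf e=\mathbf 0$, the number $\delta$ in Lemma 2 tends to zero as $\lambda\to\infty$, which proves the bound on $R_{\rm m}$. □

*Proof of Lemma 3.* Let $\ell$ be the right side of (13), and put $\psi(s)=\min\{s\ell(s)_+,(t_1-s)_+\}$. This function is 1-Lipschitz, and $0\le\psi(s)\le sf(s)$. If $S$ is the support of the signal and $\mathbf u$ is the error, then

$$\langle\mathbf u,\mathbf w\rangle\ge\sum_{j\notin S}\psi(|u_j|)-\sum_{j\in S}|u_j|\ge\sum_{i>K}\psi(\sigma_i(\mathbf u))-\sum_{i\le K}\sigma_i(\mathbf u)=:\Theta(\mathbf u).$$

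The second inequality holds because $s+\psi(s)$ is nonnegative and non-decreasing.

Let $M_0$ be below the stated minimum. A null vector of norm at most $M_0$ has $s_i\le t_1/2$ for $i>K$, so $\psi(s_i)\ge s_i\ell(s_i)$ for these indices. Hence (18) holds for $\Theta$. Conclude by (17) and Lemma 2. □

### 4.4. Proof of Lemma 4

*Proof.* In each construction, $\mathcal A$ is any operator with null space $\mathbb R\mathbf Z$. We exhibit $\bar{\mathbf X}=\mathbf X^*+\mathbf Z$ and $\mathbf W_\pm\in\partial J(\bar{\mathbf X})$ with

$$\langle\mathbf Z,\mathbf W_+\rangle>0>\langle\mathbf Z,\mathbf W_-\rangle. \tag{19}$$

To see that this suffices, put $\Theta(\mathbf U)=\max_\pm\langle\mathbf U,\mathbf W_\pm\rangle$. This function is 1-Lipschitz in the nuclear norm. On $\mathbb R\mathbf Z$ it is at least $2c\|\mathbf U\|$, for some $c\in(0,1]$. By (6), $\bar{\mathbf X}$ is a strict local minimizer of $J$ on the feasible line.

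Applying (6) in both directions gives $\langle\mathbf U,\mathbf W\rangle\ge\Theta(\mathbf U)+2\rho\|\mathbf U\|^2$ for all $\mathbf W\in\partial J(\bar{\mathbf X}+\mathbf U)$. By (17), inequality (11) then holds near $\bar{\mathbf X}$ with $C_1=c$. Lemma 2 shows that the method, started at or near $\bar{\mathbf X}$, recovers $\bar{\mathbf X}$ instead of $\mathbf X^*$. The radius is therefore at most $\|\mathbf Z\|$.

*Part 1.* We split a null vector into a signal and a competitor, as in the usual necessity proof for the null space property. Let $m=\lceil K/\gamma\rceil$ and

$$\mathbf Z=t\operatorname{diag}(-\omega\mathbf I_K,\mathbf I_m),\quad\mathbf X^*=\operatorname{diag}(t\omega\mathbf I_K,\mathbf 0),\quad\mathbf W_\pm=\operatorname{diag}(\mp\mathbf I_K,f(t)\mathbf I_m).$$

The null space constant is $K\omega/m=\gamma$. Also $\langle\mathbf Z,\mathbf W_\pm\rangle=tm(f(t)\pm\gamma)$, so (19) holds. Finally, $\|\mathbf Z\|^2\le\omega^2t^2(K+K/\gamma)$. All matrices are diagonal, so the example serves both problems.

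*Part 2.* Choose $t$ with $\nu h/(1-f(h))<t\le h$. Put $d=t^2/h$, $b=\sqrt{t^2-d^2}$, and

$$\mathbf Z_0=\begin{pmatrix}d&b\\b&-d\end{pmatrix},\qquad\mathbf X_0^*=\begin{pmatrix}h-d&-b\\-b&d\end{pmatrix}.$$

Both singular values of $\mathbf Z_0$ equal $t$. The matrix $\mathbf X_0^*$ has trace $h$ and determinant $hd-t^2=0$. It is thus a rotated copy of the rank-one matrix $\mathbf X_0^*+\mathbf Z_0=\operatorname{diag}(h,0)$.

Take an integer $m\ge K\nu$ and put $\varepsilon=K\nu t/m\le t$. With $K$ copies of each block, set

$$\mathbf Z=\operatorname{diag}(\mathbf Z_0,\dots,\mathbf Z_0,\varepsilon\mathbf I_m),\qquad\mathbf X^*=\operatorname{diag}(\mathbf X_0^*,\dots,\mathbf X_0^*,\mathbf 0).$$

Then $\operatorname{rank}\mathbf X^*=K$, and the null space constant is $Kt/(Kt+K\nu t)=\gamma$.

Let $\mathbf W_\pm$ consist of $K$ blocks $\operatorname{diag}(f(h),\mp1)$ followed by $f(\varepsilon)\mathbf I_m$. Then

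$$\langle\mathbf Z,\mathbf W_\pm\rangle=Kd\,(f(h)\pm1)+K\nu t\,f(\varepsilon).$$

The upper sign gives a positive number. The lower sign gives at most $Kt\,(\nu-t(1-f(h))/h)<0$. So (19) holds.

As $m\to\infty$, $\|\mathbf Z\|\to t\sqrt{2K}$. Letting $t$ decrease to its lower limit proves the matrix bound. For $t=h$ all matrices are diagonal, which proves the vector bound. □

### 4.5. Proof of Theorems 2–4

*Proof of Theorem 2.* The slope is convex and bounded, hence non-increasing. Its limit is below $\gamma$, so its supporting line at $t_\gamma$ is strictly decreasing, and $f(t)<\gamma$ for $t>t_\gamma$. That line gives (13) with $\tau=t_\gamma$. The lower bounds follow from Theorem 1 and from Lemma 3 with $t_1\to\infty$. The upper bounds follow from Lemma 4.1) as $t\downarrow t_\gamma$. □

*Proof of Theorem 3.* Put $\Delta=(1-\gamma)\sqrt{2K}$. By (14), $R_{\rm m}/\Delta\ge1/\chi$. For any fixed $h$ with $f(h)<1$, (15) gives $R_{\rm m}/\Delta\le h/(\gamma(1-f(h)))$ once $\gamma$ is near one. Taking the infimum over $h$ proves the first limit.

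For $\mu>\chi_0$, we have $f(t)\ge1-\mu t$ on some interval $(0,t_1]$. Lemma 3 with $\tau=(1-\gamma)/\mu$ gives $R_{\rm v}/\Delta\ge1/\mu$ for $\gamma$ near one.

For $0<\mu<\chi_0$, the point $h=\nu/\mu$ satisfies $1-f(h)>\nu$ for $\gamma$ near one. Then (15) gives $R_{\rm v}/\Delta\le1/(\gamma\mu)$.

None of these conditions involves $K$, so the limits are uniform. The final assertion restates $\chi=\chi_0$. □

*Proof of Theorem 4.* For the vector bound, use Lemma 3 with $t_1=t_0$, $\tau=(1-\gamma)/\mu$ and $\mu\downarrow0$.

Now let $\nu\le\chi t_0/2$. Any $h$ with $(1-f(h))/h>\chi/2$ exceeds $t_0$, and so satisfies $1-f(h)>\nu$. Hence (15) gives $R_{\rm m}\le\sqrt{2K}\,\nu/\chi$.

For the converse, let $M_0=\theta\sqrt{2K}$ with $0<\theta<\nu/\chi$, so that $2\theta<t_0$. We verify (11) at $\mathbf X^*$ with $C_1=(\nu-\chi\theta)/\sqrt N$, which is at most one because $\chi t_0\le1$. Let $\|\mathbf U\|\le M_0$, and let $\mathbf Z$ be its projection onto $\mathcal N(\mathcal A)$.

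If $\|\mathbf U-\mathbf Z\|>t_0-2\theta$, then $\|\mathcal A(\mathbf U)\|$ is bounded away from zero, while $\langle\mathbf U,\mathbf W\rangle\ge-\sqrt NM_0$. In this case (11) holds with a sufficiently large $C_2$.

Otherwise, let $p$ count the singular values of $\mathbf U$ above $t_0$. Weyl's inequality gives $\sigma_{K+p+1}(\mathbf X^*+\mathbf U)\le t_0$. Since $f=1$ on $(0,t_0]$, Lemma 1 applies with $\beta=1$, $\mu=\chi$ and $k=K+p$.

The singular values $s_i$ of $\mathbf Z$ exceed $2\theta$ for $i\le p$. Thus $4p\theta^2\le M_0^2$, and $p\le K$. Let $v$ be the root mean square of $s_{K+1},\dots,s_{2K}$. Then $s_K\ge v\ge s_{2K}$ and $2Kv^2\le M_0^2$, so $v\le\theta$. It follows that

$$\sum_{i\le K}s_i\ge2pv+(K-p)v=(K+p)v,\qquad\sum_{i=K+1}^{2K+p}s_i^2\le(K+p)v^2\le\theta\sum_{i\le K}s_i.$$

By (4) and $\phi(s)\ge s-\chi s^2$,

$$\Theta_k(\mathbf Z)\ge\nu\sum_{i\le K}s_i-\chi\sum_{i=K+1}^{2K+p}s_i^2\ge(\nu-\chi\theta)\sum_{i\le K}s_i\ge C_1\|\mathbf Z\|.$$

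Now (17) gives (11), and Lemma 2 gives recovery. □

## 5. NUMERICAL EXAMPLES

The following values are evaluated from the formulas above. No simulation is involved.

| Penalty | $f(t)$ | $\chi_0$ | $\chi$ | $-2\rho$ | $\lim_{\gamma\to1}R_{\rm v}/R_{\rm m}$ |
|---|---|---|---|---|---|
| MCP [12] | $(1-t)_+$ | $1$ | $1$ | $1$ | $1$ |
| Logarithm | $1/(1+t)$ | $1$ | $1$ | $1$ | $1$ |
| Arctangent | $1/(1+t^2)$ | $0$ | $1/2$ | $3\sqrt3/8$ | $\infty$ |
| SCAD [13] | $\min\{1,(a-t)_+/(a-1)\}$ | $0$ | $1/a$ | $1/(a-1)$ | $\infty$ |

For SCAD with $a=3.7$, Theorem 4 gives the exact matrix radius for all $\gamma\in[0.881,1)$. At $K=30$ and $\gamma=100/101$, condition (3) allows a distance of about $0.0067$. The true radii are $R_{\rm m}\approx0.287$ and $R_{\rm v}\ge2.73$.

The difference already appears for $3\times3$ matrices. With the same penalty and $\gamma$, take $K=m=1$, $h=3.7$ and $t=0.04$ in Part 2 of Section 4.4. This gives an attracting false minimum at distance about $0.057$ from a rank-one signal, although $R_{\rm v}\ge0.5$.

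## 6. CONCLUSION

Under a null space constant $\gamma<1$, the generalized gradient method recovers rank-$K$ matrices from a distance proportional to $\sqrt K$. For convex slopes that drop below $\gamma$, its worst-case radius matches the sparse one up to rounding. As $\gamma\to1$, the ratio of the two radii tends to $\chi/\chi_0$ whenever $\chi_0$ exists. A penalty that starts linearly therefore keeps false minima away from a sparse vector, but gives no such protection to a low-rank matrix.
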